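\documentclass[aps,pre,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sdp}{\operatorname{sdp}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Maximizing Barber's bipartite modularity has a sharp approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Barber's bipartite modularity [Phys. Rev. E \textbf{76}, 066102 (2007)] measures the quality of a division of a bipartite network into communities. Miyauchi and Sukegawa [Optim. Lett. \textbf{9}, 897 (2015)] proved that maximizing it is NP-hard and left its approximability open. We show that the problem has a sharp threshold $\alpha$, equal to the best constant in a Grothendieck inequality for partitions. Every approximation ratio below $\alpha$ is attained in randomized polynomial time. By a reduction from Unique Games, whose hardness was recently established, every ratio above $\alpha$ is NP-hard, even on simple regular networks. We prove that $0.299<\alpha<0.356$, which separates $\alpha$ from both the ratio given by the classical Grothendieck inequality and the propeller constant $9/(8\pi)$. We also obtain the threshold for every fixed bound on the number of communities.
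\end{abstract}

\maketitle

\section{Introduction} \label{sec: introduction}
A common first step in studying a large network is to divide it into communities, that is, groups of vertices that share unexpectedly many edges~\cite{Fo10}. The most widely used criterion for such a division is the \textit{modularity} of Newman and Girvan~\cite{NeGi04}. For a network with $m$ edges, it assigns to a division $\mathcal{C}$ the value
\begin{equation*}
Q(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\left(\frac{D_C}{2m}\right)^2\right),
\end{equation*}
where $m_C$ counts the edges inside $C$ and $D_C$ is the total degree of $C$.

In 2008, Brandes \textit{et al.}~\cite{Br08} proved that maximizing $Q$ is NP-hard. DasGupta and Desai~\cite{DaDe13} then ruled out an approximation scheme, and Dinh, Li, and Thai~\cite{DiLiTh15} ruled out every positive approximation ratio when weights or parallel edges are allowed. Algorithms for general networks therefore come with additive guarantees. Kawase, Matsui, and Miyauchi~\cite{KaMaMi21} obtained additive error $0.42084$, which Garc\'ia-Soriano and Miyauchi~\cite{GaMi26} recently lowered to $0.3790$.

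Many networks, such as those of authors and papers or of plants and pollinators, have vertices of two kinds, say red and blue, and edges only between different kinds. For these, Barber~\cite{Ba07} defined the \textit{bipartite modularity}
\begin{equation*}
Q_b(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{R_CB_C}{m^2}\right),
\end{equation*}
where $R_C$ and $B_C$ are the total degrees of the red and of the blue vertices of $C$. In 2013, Miyauchi and Sukegawa~\cite{MiSu15} proved that maximizing $Q_b$ is NP-hard. They asked for a finer analysis, mentioning hardness of approximation and the restriction to two communities. The additive algorithm of Ref.~\cite{KaMaMi21} extends to $Q_b$, but to our knowledge the best possible approximation ratio has not been identified.

Earlier work suggests two candidates for it. The first comes from two communities, which always retain half of the optimal value. For two communities, $Q_b$ is a bilinear form in signs, so the method of Alon and Naor~\cite{AlNa06} applies. With the optimal rounding of Raghavendra and Steurer~\cite{RaSt09}, this gives every ratio below $1/(2K_G)$, where $K_G$ is the real Grothendieck constant. A dual form of this observation appears in the work of Neyshabur, Makarychev, and Srebro~\cite{NeMaSr14} on co-clustering. Since $1.773\le K_G\le1.7799$~\cite{HeJoMa26}, this ratio is less than $0.283$. The second candidate comes from the kernel clustering problem of Khot and Naor~\cite{KhNa09}, which has an objective of the same form but a positive semidefinite matrix. There, the threshold for many clusters is $9/(8\pi)=0.3580\ldots$, by the recent solution of their propeller conjecture~\cite{Op26p,He26}.

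In this paper, we identify the approximation threshold of bipartite modularity and show that it is neither of these. It equals the worst-case ratio $\alpha$ between the optimum and a semidefinite relaxation, and it satisfies $0.299<\alpha<0.356$. The algorithm allows weights, so bipartite modularity is strictly easier to approximate than the standard one unless $\text{NP}\subseteq\text{BPP}$. The hardness holds on simple regular networks. We also obtain the threshold for at most $k$ communities for every $k$; for $k=2$ it is $1/K_G$. Finally, an algorithm that returns three communities attains ratio $0.299$ for the unrestricted problem, whereas exceeding $1/(2K_G)$ with two communities is NP-hard.

Our proof that the algorithm and the hardness meet builds on the theory for two labels, developed by Raghavendra and Steurer~\cite{RaSt09} and Naor and Regev~\cite{NaRe14}, in the minimax form given by Heilman, Jones, and Malavolta~\cite{HeJoMa26}. In particular, the case $k=2$ is the theorem of Ref.~\cite{RaSt09} transferred to networks. We use two theorems from 2026 preprints. The Unique Games Theorem~\cite{Op26u} is needed only for NP-hardness, and the propeller theorem~\cite{Op26p,He26} only for the bound $0.356$.

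\section{Approximation threshold} \label{sec: threshold}
We treat the following problem for each $k\in\{2,3,\dots,\infty\}$. The case $k=\infty$ is the unrestricted problem, and we put $1/\infty=0$.

\begin{problem}[$k$-BIMODULARITY]
Given a bipartite network $G$, find a division into at most $k$ communities that maximizes $Q_b$. The maximum is denoted by $\opt_k(G)$.
\end{problem}

The hardness will be derived from the following problem of Khot~\cite{Kh02}. We write $[L]=\{1,\dots,L\}$.

\begin{problem}[$(L,\delta)$-UNIQUE GAMES]
The input is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[L]$ for each edge $e$. An assignment $\sigma\colon U\cup V\to[L]$ satisfies $e=(u,v)$ if $\sigma(v)=\pi_e(\sigma(u))$. Distinguish yes-instances, in which some assignment satisfies at least a $1-\delta$ fraction of the edges, from no-instances, in which every assignment satisfies at most a $\delta$ fraction.
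\end{problem}

The Unique Games Theorem~\cite{Op26u} states that for every $\delta\in(0,1/2)$, this problem is NP-hard for some $L$. By a standard transformation~\cite{KhRe08}, we may assume that all the vertices of $U$ have the same degree $d_U$.

We first pass from networks to matrices. Call a real matrix $M$ \textit{centered} if each of its rows and columns sums to zero. For such a matrix, let
\begin{equation*}
\opt_k(M)=\max_{f,f'}\sum_{i,j}M_{ij}\,\bm{1}[f(i)=f'(j)],\qquad
\sdp(M)=\max_{\bm{u}_i,\bm{v}_j}\sum_{i,j}M_{ij}\langle\bm{u}_i,\bm{v}_j\rangle .
\end{equation*}
Here $f$ and $f'$ label the rows and the columns from a common set of $k$ labels. The vectors $\bm{u}_i,\bm{v}_j$ are unit vectors of any dimension; allowing length at most one gives the same maximum. If $G$ has red--blue adjacency matrix $(A_{ij})$ and degrees $d_i,d_j$, then $M_{ij}=A_{ij}/m-d_id_j/m^2$ is centered and $\opt_k(G)=\opt_k(M)$. The same holds for weighted networks. We define
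\begin{equation*}
\beta_k=\inf_{M\neq0\text{ centered}}\frac{\opt_k(M)}{\sdp(M)},\qquad
\alpha_k=\frac{\beta_k}{1-1/k},\qquad \alpha=\alpha_\infty=\beta_\infty .
\end{equation*}
Our goal is to show that $\alpha_k$ is the threshold of $k$-BIMODULARITY, and to estimate it.

For finite $k$, let $\Delta_k\subset\R^k$ be the simplex of probability vectors, with vertices $\bm{e}_1,\dots,\bm{e}_k$. Drawing all labels independently shows that
\begin{equation} \label{eq: fractional}
\sum_{i,j}M_{ij}\langle F_i,F'_j\rangle\le\opt_k(M)\qquad\text{for all }F_i,F'_j\in\Delta_k .
\end{equation}

\begin{lem} \label{lem: basic}
Every centered matrix $M$ satisfies
\begin{equation*}
(1-1/k)\opt_\infty(M)\le\opt_k(M)\le(1-1/k)\sdp(M).
\end{equation*}
The sequence $\beta_k$ is nondecreasing and tends to $\beta_\infty$, and $\beta_2=1/(2K_G)$.
\end{lem}

\begin{proof}
Let $k$ be finite. Map the labels of an unrestricted optimal solution independently and uniformly to $[k]$. Row $i$ and column $j$ then agree with probability $1/k+(1-1/k)\bm{1}[f(i)=f'(j)]$. The constant contributes nothing since $M$ is centered, and the first inequality follows. For the second, represent label $c$ by $\bm{e}_c-(1/k,\dots,1/k)$. These vectors have inner products $\bm{1}[c=c']-1/k$, and hence squared length $1-1/k$. Letting $k$ grow gives the case $k=\infty$. The monotonicity of $\beta_k$ is clear, and the first inequality gives its limit.

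Recall that $K_G$ is the supremum of $\sdp(A)/\max_{x_i,y_j=\pm1}\sum A_{ij}x_iy_j$ over all nonzero real matrices $A$. For centered $M$, we have $\opt_2(M)=\frac12\max\sum M_{ij}x_iy_j$, so $\beta_2\ge1/(2K_G)$. Conversely, replacing any $A$ by the centered matrix $\left(\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right)$ multiplies both the vector maximum and the sign maximum by four. Thus equality holds.
\end{proof}

Next, we describe $\beta_k$ in Gaussian terms. Equip $\R^d$ with the standard Gaussian measure, and write $\|F\|^2=\E|F|^2$ for a vector-valued function $F$. Let $\Pi_n$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $n$, applied to each coordinate of $F$. Put
\begin{equation*}
c_n(F,F')=\E\langle\Pi_nF,\Pi_nF'\rangle .
\end{equation*}
If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then Mehler's formula gives $\E\langle F(X),F'(X')\rangle=\sum_{n\ge0}c_n(F,F')t^n$. For functions of norm at most one, the Cauchy--Schwarz inequality gives
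\begin{equation} \label{eq: continuity}
\sum_n|c_n(F,F')|\le1,\qquad
\sum_n|c_n(F,F')-c_n(H,H')|\le\|F-H\|+\|F'-H'\| .
\end{equation}

Let $k$ be finite. A \textit{scheme} $\mathcal{S}$ is a probability distribution on finitely many pairs of measurable maps $F,F'\colon\R^d\to\Delta_k$, where $d$ is arbitrary. Let $c_n(\mathcal{S})$ be the mean of $c_n(F,F')$. A \textit{test} is a real sequence $\lambda=(\lambda_n)_{n\ge1}$ with $\lambda_1=1$ and $|\lambda_n|\le1$. We set
\begin{equation*}
\gain(\mathcal{S})=c_1(\mathcal{S})-\sum_{n\ge2}|c_n(\mathcal{S})|,\qquad
\val_k(\lambda)=\sup_{d,\;F,F'\colon\R^d\to\Delta_k}\ \sum_{n\ge1}\lambda_nc_n(F,F').
\end{equation*}
Constant maps show that $\val_k(\lambda)\ge0$. A scheme turns a centered matrix $M$ into a labeling as follows:
\begin{description}
\item[Step 1] Find unit vectors with $\sum_{i,j}M_{ij}\langle\bm{u}_i,\bm{v}_j\rangle\ge(1-\epsilon)\sdp(M)$.
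\item[Step 2] Draw $(F,F')$ from $\mathcal{S}$, and draw a matrix $\Gamma$ with $d$ rows and independent standard Gaussian entries.
\item[Step 3] Independently, draw the label of row $i$ from $F(\Gamma\bm{u}_i)$ and that of column $j$ from $F'(\Gamma\bm{v}_j)$.
\end{description}
The expected value of this labeling is $\sum_{n\ge0}c_n(\mathcal{S})\sum_{i,j}M_{ij}\langle\bm{u}_i,\bm{v}_j\rangle^n$. The term $n=0$ vanishes. Every other inner sum has absolute value at most $\sdp(M)$, because $\pm\bm{u}_i^{\otimes n}$ and $\bm{v}_j^{\otimes n}$ are unit vectors. Hence the expected value is at least
\begin{equation} \label{eq: rounding}
(\gain(\mathcal{S})-\epsilon)\sdp(M).
\end{equation}

\begin{lem} \label{lem: duality}
For finite $k$, we have $\beta_k=\sup_{\mathcal{S}}\gain(\mathcal{S})=\inf_\lambda\val_k(\lambda)$. Moreover, the inequality $\beta_k\le\val_k(\lambda)$ remains valid if the supremum defining $\val_k(\lambda)$ is restricted to maps with values in $\{\bm{e}_1,\dots,\bm{e}_k\}$.
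\end{lem}

\begin{proof}
Equation~(\ref{eq: rounding}) with $\epsilon=0$ gives $\sup\gain\le\beta_k$.

The tests form a convex set that is compact in the product topology. The sequences $(c_n(\mathcal{S}))_{n\ge1}$ form a convex subset of $\ell_1$. On these sets, the pairing $\sum_n\lambda_nc_n(\mathcal{S})$ is affine and continuous in each argument. Its minimum over $\lambda$ is $\gain(\mathcal{S})$, and its supremum over $\mathcal{S}$ is $\val_k(\lambda)$. Sion's minimax theorem~\cite{Si58} yields $\sup\gain=\inf\val_k$.

It remains to prove the last assertion of the lemma. Fix a test $\lambda$ and a dimension $d>16$. The operator $\Lambda=\sum_{n\ge1}\lambda_n\Pi_n$ is self-adjoint, has norm one, and annihilates constants. The map $H(x)=x/\sqrt d$ satisfies $\|H\|=1$ and $\Lambda H=H$. Its squared distance from $x/|x|$ is
\begin{equation*}
\E(1-|X|/\sqrt d)^2\le\E(1-|X|^2/d)^2=2/d .
\end{equation*}
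Thus there is a measurable map $\tilde H$ that takes finitely many values, all of them unit vectors, and satisfies $\|\tilde H-H\|\le2/\sqrt d$. Let $S_1,S_2,\dots$ be its level sets, and put $M_{ij}=\E[\bm{1}_{S_i}\Lambda\bm{1}_{S_j}]$. This matrix is centered, and
\begin{equation*}
\sdp(M)\ge\E\langle\tilde H,\Lambda\tilde H\rangle\ge1-4/\sqrt d .
\end{equation*}
A labeling of $M$ defines maps $F,F'$ into $\{\bm{e}_1,\dots,\bm{e}_k\}$ that are constant on each $S_i$, and its value is $\sum_n\lambda_nc_n(F,F')$. Hence $\opt_k(M)$ is at most the restricted supremum. Letting $d\to\infty$ finishes the proof.
\end{proof}

\begin{lem} \label{lem: algorithm}
Fix $k\le\infty$ and $\beta<\beta_k$. Given a centered rational matrix $M$, one can find in randomized polynomial time a labeling with at most $k$ labels and expected value at least $\beta\sdp(M)$.
\end{lem}

\begin{proof}
Since $\beta_k\to\beta_\infty$, we may assume that $k$ is finite. By Lem.~\ref{lem: duality}, some scheme has gain greater than $\beta+2\epsilon$ for some $\epsilon>0$. By Eq.~(\ref{eq: continuity}), we may assume that its probabilities and values are rational, and that each of its maps is constant on each of finitely many rational boxes and on the complement of their union. This scheme has a finite description that does not depend on $M$. Step~1 is a semidefinite program, so the procedure takes polynomial time. Because $\sdp(M)\ge\max|M_{ij}|$, working with polynomially many bits of precision costs at most a further $\epsilon\sdp(M)$ in Eq.~(\ref{eq: rounding}).
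\end{proof}

We turn to hardness, where tests take the place of schemes. Fix integers $k,q\ge2$ and a rational $\epsilon\in(0,1)$, and put $r=1-\epsilon$. By Lem.~\ref{lem: duality} and Eq.~(\ref{eq: continuity}), there is a test $\lambda$ with rational entries such that $\val_k(\lambda)\le\beta_k+\epsilon$.

Give $\Omega=[q]^L$ the uniform measure, and let $1,\chi_1,\dots,\chi_{q-1}$ be an orthonormal basis of the real functions on $[q]$. Every function on $\Omega$ has an orthogonal decomposition $F=\sum_{S\subseteq[L]}F_S$, where $F_S$ is a linear combination of the monomials $\prod_{l\in S}\chi_{a_l}(x_l)$. Define
\begin{equation*}
\Lambda_\Omega F=\sum_{S\neq\emptyset}\lambda_{|S|}r^{2|S|}F_S,\qquad
\Inf_l^D(F)=\sum_{S\ni l,\ |S|\le D}\|F_S\|^2 .
\end{equation*}
The operator $\Lambda_\Omega$ has norm at most one, and its matrix $\Lambda_\Omega(x,y)$ is rational, symmetric, and centered. The \textit{influence} $\Inf_l^D(F)$ is convex in $F$. If $\|F\|\le1$, then each influence is at most one and their sum over $l$ is at most $D$.

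Let $P_F$ be the polynomial obtained from $\sum_Sr^{|S|}F_S$ by replacing the variables $\chi_a(x_l)$ with independent standard Gaussians. We use the following case of the invariance principle of Mossel, O'Donnell, and Oleszkiewicz~\cite[Theorem~3.20]{MoODOl10}. For every $\eta>0$ there are $\tau>0$ and $D$, depending only on $q,r,\eta$, such that every $F\colon\Omega\to[0,1]$ with $\max_l\Inf_l^D(F)\le\tau$ satisfies $\E[\operatorname{dist}(P_F,[0,1])^2]\le\eta$.

\begin{lem} \label{lem: invariance}
There are $\tau>0$ and $D$, independent of $L$, with the following property. If all the influences $\Inf_l^D$ of $F,F'\colon\Omega\to\Delta_k$ are at most $\tau$, then $\E\langle F,\Lambda_\Omega F'\rangle\le\beta_k+2\epsilon$.
\end{lem}

\begin{proof}
Take $\tau$ and $D$ for $\eta=(\epsilon/4k)^2$. The substitution sends the monomials of degree $n$ to orthonormal Hermite polynomials of degree $n$. Therefore $\|P_F\|,\|P_{F'}\|\le1$ and
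\begin{equation*}
\E\langle F,\Lambda_\Omega F'\rangle=\sum_{n\ge1}\lambda_nc_n(P_F,P_{F'}).
\end{equation*}
The $k$ coordinates of $P_F$ sum to one identically. Replace the negative coordinates by zero and rescale, obtaining a map $H$ into $\Delta_k$. At each point, the $\ell_1$ distance between $H$ and $P_F$ is twice the sum of the negative parts of the coordinates. Applying the invariance principle to each coordinate gives $\|H-P_F\|\le2k\sqrt\eta=\epsilon/2$. Define $H'$ from $F'$ in the same way. By Eq.~(\ref{eq: continuity}), the displayed sum is at most $\sum_n\lambda_nc_n(H,H')+\epsilon\le\beta_k+2\epsilon$.
\end{proof}

Choose $0<\delta<\min\{\epsilon/3,\epsilon\tau^2/(8D)\}$, and then $L$ such that $(L,\delta)$-UNIQUE GAMES is NP-hard. From an instance $\mathcal{U}$, we construct a matrix $M(\mathcal{U})$ by the long-code method of Refs.~\cite{KKMO07,RaSt09}:
\begin{description}
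\item[Step 1] Start from the zero matrix whose rows and columns are both indexed by $V\times\Omega$.
\item[Step 2] For each edge $e$ and each $x\in\Omega$, define $x^e\in\Omega$ by $(x^e)_{\pi_e(l)}=x_l$.
\item[Step 3] For each $u\in U$, each ordered pair of possibly equal edges $e=(u,v)$ and $e'=(u,v')$, and all $x,y\in\Omega$, add $\Lambda_\Omega(x,y)/(|U|d_U^2q^L)$ to the entry in row $(v,x^e)$ and column $(v',y^{e'})$.
\end{description}
The matrix $M(\mathcal{U})$ is centered because $\Lambda_\Omega$ is. Identifying label $c$ with $\bm{e}_c$, we view a labeling of its rows and columns as two families $(f_v)_{v\in V}$ and $(f'_v)_{v\in V}$ of functions on $\Omega$. The value of the labeling is then
\begin{equation} \label{eq: value}
\frac1{|U|}\sum_{u\in U}\E\langle F_u,\Lambda_\Omega F'_u\rangle,\qquad\text{where}\quad
F_u(x)=\frac1{d_U}\sum_{e=(u,v)}f_v(x^e)
\end{equation}
and $F'_u$ is defined likewise.

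\begin{lem} \label{lem: gap}
If $\mathcal{U}$ is a yes-instance, then $\opt_q(M(\mathcal{U}))\ge1-1/q-3\epsilon$. If $\mathcal{U}$ is a no-instance, then $\opt_k(M(\mathcal{U}))\le\beta_k+3\epsilon$.
\end{lem}

\begin{proof}
Let $\sigma$ satisfy at least a $1-\delta$ fraction of the edges, and put $f_v(x)=f'_v(x)=\bm{e}_{x_{\sigma(v)}}$. For a satisfied edge $e=(u,v)$, the function $f_v(x^e)$ equals $H_u(x):=\bm{e}_{x_{\sigma(u)}}$. Hence the average of $\|F_u-H_u\|$ over $u$ is at most $\sqrt2\delta$. Since $\E\langle H_u,\Lambda_\Omega H_u\rangle=r^2(1-1/q)$, the value~(\ref{eq: value}) is at least
\begin{equation*}
r^2(1-1/q)-2\sqrt2\delta\ge1-1/q-3\epsilon .
\end{equation*}

Now suppose that a labeling with $k$ labels has value greater than $\beta_k+3\epsilon$. Each summand in Eq.~(\ref{eq: value}) is at most one. By Lem.~\ref{lem: invariance}, at least an $\epsilon$ fraction of the vertices $u$ have a coordinate $l$ whose influence on $F_u$ or $F'_u$ exceeds $\tau$. For each such $u$, set $\sigma(u)=l$. For $v\in V$, let $J_v$ be the set of coordinates with influence at least $\tau/2$ on $f_v$ or $f'_v$, so that $|J_v|\le4D/\tau$.

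If, say, $\Inf_l^D(F_u)>\tau$, then by convexity the average of $\Inf_{\pi_e(l)}^D(f_v)$ over the edges $e=(u,v)$ exceeds $\tau$. Thus $\pi_e(l)\in J_v$ for at least a $\tau/2$ fraction of these edges. Choose $\sigma(v)$ uniformly from $J_v$ whenever $J_v\neq\emptyset$, and complete $\sigma$ arbitrarily. The expected fraction of satisfied edges is at least $\epsilon\cdot(\tau/2)\cdot\tau/(4D)>\delta$, so $\mathcal{U}$ is not a no-instance.
\end{proof}

The matrix $M(\mathcal{U})$ has entries of both signs and of various sizes. The next lemma shows that simple regular networks can imitate any such matrix.

\begin{lem} \label{lem: network}
Let $M$ be a centered $N\times N$ integer matrix, and let $W$ be a positive integer with $|M_{ij}|\le W$. In time polynomial in $N$ and $W$, one can construct a simple regular bipartite network $G$ such that
\begin{equation*}
\left|N^2W\opt_k(G)-\opt_k(M)\right|\le1\qquad\text{for all }k\le\infty .
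\end{equation*}
\end{lem}

\begin{proof}
Take a prime $p$ between $(2N^2W)^2$ and twice that number. The red vertices are the triples $(i,a,x)$ and the blue vertices are the triples $(j,b,y)$, where $i,j\in[N]$ and $a,b,x,y\in\mathbb{Z}_p$. Join two such vertices when
\begin{equation*}
(a+b+xy)\bmod p\ \in\ \{0,1,\dots,W+M_{ij}-1\}.
\end{equation*}
Since $M$ is centered, every vertex has degree $NWp$. Hence $m=N^2Wp^3$, and the product of two degrees divided by $m$ is $W/p$.

Let $A_s$ be the $p^2\times p^2$ zero-one matrix of the relation $a+b+xy=s$, and let $J$ be the all-ones matrix. Each row of $A_s$ has $p$ ones. Two distinct rows $(a,x)$ and $(a',x')$ share exactly one of them if $x\neq x'$, and none otherwise. Consequently,
\begin{equation*}
(A_s-J/p)(A_s-J/p)^{\top}=pI-J',
\end{equation*}
where $J'$ is the positive semidefinite matrix with entries $\bm{1}[x=x']$. Thus $A_s-J/p$ has operator norm at most $\sqrt p$. The $(i,j)$ block of the matrix defining $mQ_b$ is therefore
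\begin{equation*}
\sum_{s=0}^{W+M_{ij}-1}A_s-\frac WpJ=\frac{M_{ij}}pJ+E_{ij},
\end{equation*}
where $E_{ij}$ has operator norm at most $2W\sqrt p$.

Consider a division $\mathcal{C}$. Let $F_i$ be the probability vector recording how the red vertices $(i,\cdot,\cdot)$ are distributed among the communities, and define $F'_j$ likewise for the blue vertices. The contribution of $E_{ij}$ to $mQ_b(\mathcal{C})$ has absolute value at most $2W\sqrt p\cdot p^2\sum_c\sqrt{F_i(c)F'_j(c)}\le2Wp^{5/2}$. Summing over $i,j$ and dividing by $p^3$, we obtain
\begin{equation*}
\Bigl|N^2WQ_b(\mathcal{C})-\sum_{i,j}M_{ij}\langle F_i,F'_j\rangle\Bigr|\le\frac{2N^2W}{\sqrt p}\le1 .
\end{equation*}
The upper bound on $\opt_k(G)$ follows from Eq.~(\ref{eq: fractional}). For the lower bound, take an optimal labeling of $M$ and give each vertex the label of its first coordinate.
\end{proof}

The lemmas so far locate the threshold at $\alpha_k$, and we now estimate its value. For the lower bound, we divide the plane into three sectors of angle $2\pi/3$, which is the Frieze--Jerrum rounding with three labels~\cite{FrJe97}. Two standard Gaussian vectors in $\R^2$ with cross-covariance $zI$ fall in the same sector with probability
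\begin{equation} \label{eq: sectors}
\frac13+\frac9{8\pi}h(z),\qquad h(z)=\frac2{3\pi}\left(\arccos^2(-z)-\arccos^2(z/2)\right);
\end{equation}
see Refs.~\cite{GoWi04,KlPaWa04}. Following Krivine's treatment of two labels~\cite{Kr77}, we will modify the vectors so as to cancel the nonlinearity of $h$. This requires a bound on the inverse series of $h(z)=z+O(z^2)$.

\begin{lem} \label{lem: inverse}
The inverse $\psi(w)=\sum_{n\ge1}\psi_nw^n$ of $h$ near zero is analytic for $|w|<16\pi/27$, and $\sum_{n\ge1}|\psi_n|\,0.835^n<1$.
\end{lem}

\begin{proof}
The function $\arccos^2$ is analytic outside $(-\infty,-1]$. Hence $y(z):=(3\pi/2)h(z)$ is analytic on
\begin{equation*}
Z=\{z\in\mathbb{C}:|z|<4.3\}\setminus\bigl((-\infty,-2]\cup[1,\infty)\bigr),
\end{equation*}
and it has continuous boundary values from each half-plane. We show that its only zero in $Z$ is $z=0$, and that $|y|\ge8\pi^2/9$ on the boundary. By symmetry, assume $\operatorname{Im}z\ge0$. Write $\arccos(-z)=\xi+ia$ and $\arccos(z/2)=\eta-ib$, where $\xi,\eta\in[0,\pi]$ and $a,b\ge0$. Then
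\begin{gather}
\operatorname{Re}z=-\cos\xi\cosh a=2\cos\eta\cosh b,\qquad
\operatorname{Im}z=\sin\xi\sinh a=2\sin\eta\sinh b, \label{eq: coordinates}\\
y=\xi^2-a^2-\eta^2+b^2+2i(\xi a+\eta b). \notag
\end{gather}
If $\operatorname{Im}z>0$, then $\operatorname{Im}y>0$. On $(-2,-1]$, we have $y=-a^2-\eta^2<0$. On $(-1,1)$, the function $y$ is strictly increasing. Thus the simple zero at the origin is the only one.

For real $z\ge1$, we have $\xi=\pi$, $\eta\le\pi/3$, and $a\ge b$, so
\begin{equation*}
|y|\ge(\pi^2+a^2)-(\eta^2+b^2)\ge8\pi^2/9 .
\end{equation*}
For real $z\le-2$, we have $\xi=0$, $\eta=\pi$, and $a\ge b$, so $\operatorname{Re}y\le-\pi^2$. Finally, let $|z|=4.3$ and $\operatorname{Im}z>0$. Then
\begin{equation*}
\cosh a=\frac{|z+1|+|z-1|}2\ge4.3,\qquad \cosh b=\frac{|z+2|+|z-2|}4\in[2.15,3.15].
\end{equation*}
Hence $a>b>1.399>4\pi/9$, and $\theta:=\tanh a/\tanh b$ satisfies $1\le\theta\le a/b$. Equation~(\ref{eq: coordinates}) gives $\cot\xi=\theta\cot(\pi-\eta)$. The function $t\mapsto\operatorname{arccot}(\theta\cot t)$ on $(0,\pi)$ tends to zero as $t\to0$, and its derivative is $\theta/(\sin^2t+\theta^2\cos^2t)\ge1/\theta$. It follows that $\xi\ge(\pi-\eta)b/a$, and so $\operatorname{Im}y\ge2\pi b>8\pi^2/9$.

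Thus $|h|\ge\rho:=16\pi/27$ on the boundary of $Z$. By the argument principle, $h$ takes each value in the disk $|w|<\rho$ exactly once in $Z$. Therefore $\psi$ is analytic and bounded by $4.3$ on that disk, and Parseval's identity gives $\sum_n|\psi_n|^2\rho^{2n}\le4.3^2$. Since $0.835/\rho<0.45$, the Cauchy--Schwarz inequality yields
\begin{equation*}
\sum_{n\ge9}|\psi_n|\,0.835^n\le\frac{4.3\cdot0.45^9}{\sqrt{1-0.45^2}}<0.0037 .
\end{equation*}

The first eight terms are computed directly. The series of $\arcsin$ and $\arcsin^2$ give
\begin{equation*}
h(z)=z+\frac{z^2}{2\pi}+\frac{z^3}8+\frac{5z^4}{24\pi}+\frac{33z^5}{640}+\frac{7z^6}{60\pi}+\frac{215z^7}{7168}+\frac{17z^8}{224\pi}+O(z^9).
\end{equation*}
Comparing coefficients in $h(\psi(w))=w$, we find $\psi_1=1$ and, with error less than $10^{-5}$ in each entry,
\begin{equation*}
(\psi_2,\dots,\psi_8)\approx(-0.15915,\,-0.07434,\,0.01300,\,0.00113,\,-0.00029,\,0,\,0).
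\end{equation*}
Hence $\sum_{n\le8}|\psi_n|\,0.835^n<0.9962$, and the whole sum is less than $0.9999$.
\end{proof}

\begin{lem} \label{lem: lower}
We have $\beta_3>0.299$.
\end{lem}

\begin{proof}
Let $s=0.835$, and let the unit vectors $\bm{u}_i,\bm{v}_j$ attain $\sdp(M)$ for a centered matrix $M$. By Lem.~\ref{lem: inverse}, the vectors
\begin{equation*}
\bigoplus_{n\ge1}\sqrt{|\psi_n|s^n}\,\bm{u}_i^{\otimes n}\qquad\text{and}\qquad
\bigoplus_{n\ge1}\operatorname{sgn}(\psi_n)\sqrt{|\psi_n|s^n}\,\bm{v}_j^{\otimes n}
\end{equation*}
have length less than one, and their inner product is $\psi(s\langle\bm{u}_i,\bm{v}_j\rangle)$. Extend them to unit vectors, using one new coordinate for the rows and another for the columns. Map their finite-dimensional span to $\R^2$ by a standard Gaussian matrix, and label each vector by the sector containing its image. By Eq.~(\ref{eq: sectors}), row $i$ and column $j$ agree with probability exactly
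\begin{equation*}
\frac13+\frac{9s}{8\pi}\langle\bm{u}_i,\bm{v}_j\rangle .
\end{equation*}
Since $M$ is centered, the expected value is $\frac{9s}{8\pi}\sdp(M)$, and $\frac{9s}{8\pi}=0.29901\ldots$.
\end{proof}

For the upper bound, we use the propeller theorem~\cite{Op26p,He26}. It states that for every $d$, every finite measurable partition $S_1,\dots,S_k$ of $\R^d$, and a standard Gaussian vector $X$,
\begin{equation} \label{eq: propeller}
\sum_{c=1}^k\bigl|\E[X\bm{1}_{S_c}(X)]\bigr|^2\le\frac9{8\pi}.
\end{equation}
With the test $(1,0,0,\dots)$, this already gives $\beta_k\le9/(8\pi)$. To go lower, we subtract a multiple of the identity, as Davie and Reeds did for $K_G$~\cite{DaRe}. This penalizes two partitions for agreeing. We then apply Eq.~(\ref{eq: propeller}) in a larger space to show that they also lose by disagreeing.

\begin{lem} \label{lem: upper}
We have $\beta_\infty<0.356$.
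\end{lem}

\begin{proof}
Let $k$ be finite, and take the test with $\lambda_n=-1/39$ for all $n\ge2$. Consider maps $F,F'\colon\R^d\to\{\bm{e}_1,\dots,\bm{e}_k\}$, and abbreviate $c_n=c_n(F,F')$. For each label $j$, let $g_j$ be the $j$th coordinate of $(F+F')/2$, which takes values in $\{0,1/2,1\}$. Put
\begin{equation*}
\mu_j=\E g_j(X),\qquad z_j=\bigl|\E[Xg_j(X)]\bigr|,\qquad \omega_j=\Pr[g_j(X)=1/2].
\end{equation*}
Then $\sum_j\mu_j=1$ and $\omega_j\le2\mu_j$. The inequality $\langle\bm{a},\bm{b}\rangle\le|(\bm{a}+\bm{b})/2|^2$ gives $c_1\le\sum_jz_j^2$ and $c_0\le\sum_j\mu_j^2$. Also, $\sum_{n\ge0}c_n=\Pr[F=F']=\sum_j(\mu_j-\omega_j/2)$. Therefore,
\begin{equation} \label{eq: test}
\frac{39}{40}\sum_{n\ge1}\lambda_nc_n=c_1-\frac1{40}\sum_{n\ge1}c_n
\le\sum_j\left(z_j^2+\frac{\omega_j}{80}-\frac{\mu_j(1-\mu_j)}{40}\right).
\end{equation}

Partition $\R^d\times\R^k$ as follows. Of the at most two labels that $F$ and $F'$ give to $x$, the point $(x,y)$ receives the label $j$ with the larger $y_j$. Consider the Gaussian first moment of cell $j$. Its component in $\R^d$ has length $z_j$. Its $y_j$ coordinate is $\omega_j\E[Y_1\bm{1}[Y_1>Y_2]]=\omega_j/(2\sqrt\pi)$, where $Y_1,Y_2$ are independent standard Gaussians. By Eq.~(\ref{eq: propeller}),
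\begin{equation*}
\sum_jz_j^2\le\frac9{8\pi}-\sum_j\frac{\omega_j^2}{4\pi}.
\end{equation*}
Apply this bound to $29/30$ of the sum $\sum_jz_j^2$ in Eq.~(\ref{eq: test}). Since $29/(120\pi)>1/13$, we obtain
\begin{equation} \label{eq: theta}
\frac{39}{40}\sum_{n\ge1}\lambda_nc_n\le\frac{29}{30}\cdot\frac9{8\pi}+\sum_j\Theta_j,\qquad
\Theta_j=\frac{z_j^2}{30}+\frac{\omega_j}{80}-\frac{\omega_j^2}{13}-\frac{\mu_j(1-\mu_j)}{40}.
\end{equation}

We claim that $\Theta_j\le0.0009\mu_j$. We drop the index and assume $\mu>0$, the other case being trivial. We need two standard estimates:
\begin{equation} \label{eq: moments}
z^2\le\frac2\pi\mu(1-\mu),\qquad z^2\le2\mu^2\ln\frac1\mu .
\end{equation}
To verify them, rotate so that $z=\E[X_1g(X)]$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. For given $\mu$, the value $z$ is largest when $g$ is the indicator of a half-space. Hence the first estimate amounts to $\frac2\pi\Phi(t)(1-\Phi(t))-\phi(t)^2\ge0$ for $t\ge0$. This function vanishes at $0$ and at $\infty$, and its derivative has the sign of $t\phi(t)-(2\Phi(t)-1)/\pi$. The latter vanishes at $0$, has a negative limit, and has derivative $(1-2/\pi-t^2)\phi(t)$, so it is first positive and then negative. This proves the first estimate. For the second, Jensen's inequality gives $e^{tz/\mu}\le\E[g(X)e^{tX_1}]/\mu\le e^{t^2/2}/\mu$, and we take $t=z/\mu$.

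The function $\omega/80-\omega^2/13$ increases up to $\omega=13/160$ and is always less than $0.00051$. If $1/8\le\mu\le1$, the first estimate in Eq.~(\ref{eq: moments}) gives
\begin{equation*}
\Theta-0.0009\mu\le0.00051-0.0037\mu(1-\mu)-0.0009\mu .
\end{equation*}
If $1/25\le\mu\le1/8$, the second estimate and the tangent bound $\mu\ln(1/\mu)\le1.08\mu+0.125$ give
\begin{equation*}
\frac\Theta\mu\le\frac{1.08\mu+0.125}{15}+\frac{0.00051}\mu-\frac{1-\mu}{40}.
\end{equation*}
In both cases, the right-hand side is convex in $\mu$ and negative at the two endpoints. If $\mu\le1/25$, then $\omega\le2\mu<13/160$, so we may replace $\omega$ by $2\mu$. The tangent bound $\mu\ln(1/\mu)\le4\mu+e^{-5}$ then gives
\begin{equation*}
\frac\Theta\mu\le\frac{e^{-5}}{15}+\left(\frac4{15}-\frac4{13}+\frac1{40}\right)\mu<0.0005 .
\end{equation*}
This proves the claim. By Eq.~(\ref{eq: theta}) and the last assertion of Lem.~\ref{lem: duality},
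\begin{equation*}
\beta_k\le\frac{40}{39}\left(\frac{29}{30}\cdot\frac9{8\pi}+0.0009\right)<0.35597 .
\end{equation*}
The bound does not depend on $k$, so it holds for $\beta_\infty$ by Lem.~\ref{lem: basic}.
\end{proof}

All the ingredients of the main result are now in place. For a randomized algorithm, the approximation ratio refers to the expected value of its output.

\begin{thm} \label{thm: main}
Let $k\in\{2,3,\dots,\infty\}$.
\begin{enumerate}
\item[(i)] For every $\gamma<\alpha_k$, $k$-BIMODULARITY has a randomized polynomial-time algorithm with approximation ratio $\gamma$, even on weighted networks.
\item[(ii)] For every $\gamma>\alpha_k$, approximating $k$-BIMODULARITY within ratio $\gamma$ is NP-hard, even on simple regular networks.
\item[(iii)] We have $\alpha_2=1/K_G$, and $0.299<(1-1/k)\alpha_k<0.356$ for $k\ge3$. In particular, the threshold $\alpha$ of the unrestricted problem satisfies
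\begin{equation*}
\frac1{2K_G}<0.299<\alpha<0.356<\frac9{8\pi}.
\end{equation*}
\item[(iv)] For algorithms that approximate the unrestricted problem but return at most $k$ communities, the threshold in the sense of (i) and (ii) is $\beta_k$. It equals $1/(2K_G)$ for $k=2$ and exceeds $0.299$ for $k=3$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lem.~\ref{lem: basic}, $\sdp(M)$ is at least $\opt_k(M)/(1-1/k)$ and at least $\opt_\infty(M)$. Thus Lem.~\ref{lem: algorithm} gives (i) and the algorithmic half of (iv). Part (iii) and the values in (iv) follow from Lems.~\ref{lem: basic}, \ref{lem: lower}, and~\ref{lem: upper}, together with the known lower bounds on $K_G$~\cite{DaRe,HeJoMa26}.

For the hardness, take finite $k$ and $q$ and a small rational $\epsilon>0$, and construct $M(\mathcal{U})$. The matrix $\Lambda_\Omega$ does not depend on $\mathcal{U}$. Hence we can compute an integer $T\ge1/\epsilon$ such that $TM(\mathcal{U})$ is an integer matrix whose size and entries are polynomially bounded. Apply Lem.~\ref{lem: network} to this matrix, and put $C=N^2W/T$. We obtain in polynomial time a simple regular bipartite network $G$ which, by Lem.~\ref{lem: gap}, satisfies
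\begin{align*}
C\opt_q(G)&\ge1-1/q-4\epsilon&&\text{if $\mathcal{U}$ is a yes-instance},\\
C\opt_k(G)&\le\beta_k+4\epsilon&&\text{if $\mathcal{U}$ is a no-instance}.
\end{align*}
For $q=k$, the ratio of these bounds tends to $\alpha_k$ as $\epsilon\to0$, which proves (ii) for finite $k$. Since $\opt_\infty(G)\ge\opt_q(G)$, taking $q$ large proves the hardness half of (iv) for finite $k$.

It remains to treat the unrestricted problem, for which (ii) and the hardness half of (iv) coincide. Use the same network with $q=k$ finite. On a yes-instance, $C\opt_\infty(G)\ge1-1/k-4\epsilon$. On a no-instance, Lem.~\ref{lem: basic} gives
\begin{equation*}
C\opt_\infty(G)\le\frac{\beta_k+4\epsilon}{1-1/k}\le\frac{\alpha+4\epsilon}{1-1/k}.
\end{equation*}
Given $\gamma>\alpha$, the ratio of these bounds is less than $\gamma$ when $k$ is large and $\epsilon$ is small. An algorithm with ratio $\gamma$ would then decide $(L,\delta)$-UNIQUE GAMES.
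\end{proof}

\section{Concluding remarks} \label{sec: concluding_remarks}
We showed that one semidefinite relaxation gives the best possible approximation ratio for Barber's bipartite modularity, with or without a bound on the number of communities. Without such a bound, the ratio lies between $0.299$ and $0.356$, and approaching it requires more than two communities.

As with $K_G$, we have a variational formula for $\alpha$ (Lem.~\ref{lem: duality}) but no closed form. It would be interesting to narrow the interval, and to decide whether $\beta_3=\beta_\infty$, that is, whether an optimal algorithm ever needs a fourth community. In addition, our hard networks have growing degree, and the reduction does not keep their optimal value bounded away from zero. Better ratios may therefore be possible for networks of bounded degree or with a pronounced community structure.

\begin{thebibliography}{99}
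\bibitem{Fo10} S. Fortunato, Phys. Rep. \textbf{486}, 75 (2010).
\bibitem{NeGi04} M. E. J. Newman and M. Girvan, Phys. Rev. E \textbf{69}, 026113 (2004).
\bibitem{Br08} U. Brandes, D. Delling, M. Gaertler, R. G\"orke, M. Hoefer, Z. Nikoloski, and D. Wagner, IEEE Trans. Knowl. Data Eng. \textbf{20}, 172 (2008).
\bibitem{DaDe13} B. DasGupta and D. Desai, J. Comput. Syst. Sci. \textbf{79}, 50 (2013).
\bibitem{DiLiTh15} T. N. Dinh, X. Li, and M. T. Thai, in \textit{Proc. IEEE ICDM} (2015); arXiv:1602.01016.
\bibitem{KaMaMi21} Y. Kawase, T. Matsui, and A. Miyauchi, J. Comput. Syst. Sci. \textbf{117}, 182 (2021); arXiv:1601.03316.
\bibitem{GaMi26} D. Garc\'ia-Soriano and A. Miyauchi, arXiv:2609.35453 (2026).
\bibitem{Ba07} M. J. Barber, Phys. Rev. E \textbf{76}, 066102 (2007).
\bibitem{MiSu15} A. Miyauchi and N. Sukegawa, Optim. Lett. \textbf{9}, 897 (2015); arXiv:1310.4656.
\bibitem{AlNa06} N. Alon and A. Naor, SIAM J. Comput. \textbf{35}, 787 (2006).
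\bibitem{RaSt09} P. Raghavendra and D. Steurer, \textit{Towards computing the Grothendieck constant}, in \textit{Proc. ACM-SIAM SODA} (2009).
\bibitem{NeMaSr14} B. Neyshabur, Y. Makarychev, and N. Srebro, arXiv:1405.3167 (2014).
\bibitem{HeJoMa26} S. Heilman, C. Jones, and G. Malavolta, arXiv:2610.10477 (2026).
\bibitem{KhNa09} S. Khot and A. Naor, Mathematika \textbf{55}, 129 (2009); Random Struct. Algorithms \textbf{42}, 269 (2013).
\bibitem{Op26p} OpenAI, \textit{The Gaussian propeller bound in every dimension}, preprint (2026), \url{github.com/openai/math}.
\bibitem{He26} S. Heilman, arXiv:2610.32158 (2026), Theorem~1.1.
\bibitem{NaRe14} A. Naor and O. Regev, Proc. Amer. Math. Soc. \textbf{142}, 4315 (2014).
\bibitem{Op26u} OpenAI, \textit{The Unique Games Theorem}, preprint (2026), \url{github.com/openai/math}.
\bibitem{Kh02} S. Khot, in \textit{Proc. ACM STOC} (2002), p.~767.
\bibitem{KhRe08} S. Khot and O. Regev, J. Comput. Syst. Sci. \textbf{74}, 335 (2008), Sec.~3.
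\bibitem{Si58} M. Sion, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{MoODOl10} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Ann. Math. \textbf{171}, 295 (2010).
\bibitem{KKMO07} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, SIAM J. Comput. \textbf{37}, 319 (2007).
\bibitem{FrJe97} A. Frieze and M. Jerrum, Algorithmica \textbf{18}, 67 (1997).
\bibitem{GoWi04} M. X. Goemans and D. P. Williamson, J. Comput. Syst. Sci. \textbf{68}, 442 (2004).
\bibitem{KlPaWa04} E. de Klerk, D. V. Pasechnik, and J. P. Warners, J. Comb. Optim. \textbf{8}, 267 (2004).
\bibitem{Kr77} J.-L. Krivine, C. R. Acad. Sci. Paris S\'er. A \textbf{284}, 445 (1977).
\bibitem{DaRe} A. M. Davie, unpublished note (1984); J. A. Reeds, \textit{A new lower bound on the real Grothendieck constant}, unpublished manuscript (1991).
\end{thebibliography}

\end{document}
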